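\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ppsn}{Proposition}[section]
\newtheorem{crlre}{Corollary}[section]
\newtheorem{rmrk}{Remark}[section]
\newtheorem{lmma}{Lemma}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\begin{center}
{\large\bf An Exact and Instance Optimal Forward Search Test for Multivariate Location in Elliptical Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this article, we combine the steps of the forward search to test the location of a $d$-dimensional elliptical distribution with a specified scatter matrix and an unknown density generator. The test has exact size and is consistent for every generator. We then consider a class of generators containing all log-concave laws and all Student laws with at least one degree of freedom. For each member, each $d\ge2$ and each alternative, we determine the sample size needed for error probabilities $\alpha$, up to a constant factor and an additive $\log(1/\alpha)$, and we show that the test attains it. In particular, a constant times $\{\sqrt{d\log(1/\alpha)}+\log(1/\alpha)\}/H^2$ observations suffice, where $H$ is the Hellinger distance between the null and the alternative.
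\end{abstract}

\section{Introduction}

The forward search orders the observations by their distance from a fitted model and uses subsets of growing size (see Cerioli, Farcomeni and Riani (2014) and Johansen and Nielsen (2016)). Let ${\bf y}_1,\ldots,{\bf y}_n$ be independent observations in $\mathbb R^d$, $d\geq2$, with density proportional to
$$g\big(({\bf y}-\bmu)'\Sigma^{-1}({\bf y}-\bmu)\big),$$
where the scatter matrix $\Sigma$ is specified and $g$ is the density generator. We want to test $H_0:\bmu=\bmu_0$ against $H_1:\bmu\ne\bmu_0$. Chakraborty and Dhar (2018) proposed the statistic $T_n^1=n\|\dot{\bmu}_{\gamma,n}-\bmu_0\|^2$, where $\dot{\bmu}_{\gamma,n}$ is the mean of the $\lfloor n\gamma\rfloor$ observations nearest to $\bmu_0$ in Mahalanobis distance. Their Theorem 2.1 asserts that, with a critical value computed from $g$, this test has asymptotic size $\alpha$ and is consistent. A fixed step $\gamma$ can, however, miss all the information about $\bmu$, and the consistency assertion fails for some generators (see Section 2.1). Our objective is a test that needs no knowledge of $g$, has exact size, is always consistent, and uses the smallest possible order of observations at the true $g$.

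Several optimality results are available for related procedures. The signed rank tests of Hallin and Paindaveine (2002) are locally asymptotically maximin at a selected generator, and adaptive methods in the sense of Stone (1975) and Bickel (1982) avoid selecting it. That theory fixes the dimension and the density, and it requires finite Fisher information. In high dimension, Feng (2015) showed that the inverse norm weight maximizes the local power within a family of weighted spatial sign tests. For Gaussian data and fixed error probabilities, the optimal sample size at distance $t$ is known to be of order $\sqrt d/t^2$ (see, e.g., Diakonikolas, Kane and Pensia (2022)).

The closest finite sample results concern univariate noise. Compton and Valiant (2025) estimated the centre of an unknown mixture of symmetric log-concave densities at the Hellinger two-point rate, up to logarithmic factors, and Compton and Schramm (2026) extended this to linear regression. Wang and Gao (2026) removed the logarithmic factors for symmetric unimodal densities on the line with monotone hazard rate.

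We solve the corresponding testing problem in every dimension $d\ge2$. No logarithmic factor is lost, the dependence on both $d$ and $\alpha$ is sharp, and heavy tails and infinite Fisher information are allowed. The lower bound holds separately at each generator of the class. To the best of our knowledge, no such result was available for multivariate elliptical location. Two ingredients of the test are borrowed. Weights built from dyadic quantile gaps come from Wang and Gao (2026), and inverse norm weights come from Feng (2015).

Section 2 defines the test and establishes its size and consistency. Section 3 contains the main results, which are the upper and lower bounds on the sample size. Section 4 gives concluding remarks. The proofs are in Appendix A, and Appendix B verifies the examples.

\section{Formulation of the Test and Its Properties}

Throughout, $n\geq 2$, $0<\alpha\le1/10$, and
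$$L=\log(1/\alpha),\qquad k=\sqrt{dL}+L,\qquad \kappa=k/L .$$
Put ${\bf z}_i=\Sigma^{-1/2}({\bf y}_i-\bmu_0)$, $R_i=\|{\bf z}_i\|$ and $U_i={\bf z}_i/R_i$. The search includes the observations in the order $R_{(1)}<\cdots<R_{(n)}$, and we set $R_{(0)}=0$ and $R_{(n+1)}=\infty$. For a positive weight function $w$, define
$$\|w\|_n^2=\sum_{i=1}^n w(R_i)^2,\qquad Q(w)=\frac{\|\sum_{i=1}^n w(R_i)U_i\|^2}{\|w\|_n^2}-1 .$$

We use two families of weights. For $j\ge0$, let
$$n_j=\lfloor n2^{-j}\rfloor,\qquad r_j=R_{(n-n_j)},\qquad \Delta_j=r_{j+1}-r_j .$$
Thus $r_j$ is the distance reached when $n_j$ observations remain outside the search. For an integer $l\ge1$, let $q_l=\lceil2^lL\rceil$ and
$$a_l(r)=\sum_{j:\,n_j\ge2^lk}\frac{I(r>r_j)}{\Delta_j},\qquad b_l(r)=\frac{r}{(r\vee R_{(q_l)})^2},$$
where $I$ denotes the indicator and $\vee$ the maximum. The test statistic is
$$T_n=\max\Big\{Q(1),\ \max_{l:\,2^lk\le n}\frac{Q(a_l)}{l},\ \max_{l:\,2q_l\le n}\frac{Q(b_l)}{l}\Big\},$$
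with empty maxima omitted.

\begin{rmrk}
Summation by parts gives
$$\sum_{i=1}^nb_l(R_i)U_i=\sum_{m=q_l}^n m\big(R_{(m)}^{-2}-R_{(m+1)}^{-2}\big)\Sigma^{-1/2}(\dot{\bmu}_{m/n,n}-\bmu_0).$$
So $b_l$ pools the forward search estimators from step $q_l$ onwards. The weight $a_l$ emphasizes the late steps when their distances are tightly packed, as happens near a sharp edge of the density. The statistic is unchanged if $\Sigma$ is multiplied by a positive number.
\end{rmrk}

\begin{thm}\label{size}
Let $c_\alpha$ be the $(1-\alpha)$-th quantile of $T_n$ when $R_1,\ldots,R_n$ are held fixed and $U_1,\ldots,U_n$ are replaced by independent uniform unit vectors. For every generator $g$, the test that rejects $H_0$ when $T_n>c_\alpha$ has size exactly $\alpha$. Further, its power tends to one as $n\to\infty$ at every $\bmu\neq\bmu_0$.
\end{thm}

The critical value does not involve $g$. It can be approximated to any accuracy by simulating uniform unit vectors, and the weights need to be computed only once.

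\subsection{Consistency Property of the Single Step Test}

The following example explains why we do not fix a step $\gamma<1$.

\begin{ppsn}\label{single}
Let $g(x)=I(x\le1)$, $\gamma\in(0,1)$ and $0<\|\Sigma^{-1/2}(\bmu-\bmu_0)\|<1-\gamma^{1/d}$. For any sequence of tests based on $\dot{\bmu}_{\gamma,n}$ alone, the difference between the power at $\bmu$ and the size tends to zero.
\end{ppsn}

The consistency proof of Chakraborty and Dhar (2018) uses the convergence of $\dot{\bmu}_{\gamma,n}$ to $\bmu$ under $H_1$. This need not hold, because the distances are measured from $\bmu_0$. We do not rely on their results below.

\section{Finite Sample Power Study: Optimal Sample Size}

Let $t=\|\Sigma^{-1/2}(\bmu-\bmu_0)\|>0$. The vector $X=\Sigma^{-1/2}({\bf y}_1-\bmu)$ has density $f(\|x\|)$, with $f(r)$ proportional to $g(r^2)$. Let $\rho=\|X\|$ have density $p$, survival function $\bar F$, upper endpoint $r_\infty\le\infty$ and hazard rate $\lambda=p/\bar F$. Set $r_*=0$ if $d\ge3$, and define $r_*$ by $\bar F(r_*)=1/4$ if $d=2$. Finally, put
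$$\Lambda(r)=\lambda(r)+\frac{d}{r\vee r_*}.$$
For $K\ge1$, we write $g\in\mathcal G_K$ if $f$ is positive and locally absolutely continuous on $(0,r_\infty)$, and
\begin{equation}\label{class}
0\le-f'(r)/f(r)\le K\Lambda(r)\quad\mbox{for almost every }r\in(0,r_\infty).
\end{equation}
The density may jump to zero at $r_\infty$. In every dimension, $\mathcal G_4$ contains all log-concave elliptical laws and all Student laws with at least one degree of freedom (see Property 1 in Appendix B). It therefore contains the three examples of Chakraborty and Dhar (2018), namely the Gaussian law, the Cauchy law and $g(x)=e^{-x^{100}}$.

The sample size is governed by
\begin{equation}\label{N}
N=\frac{k}{D_1+D_2},\qquad D_1=E\min\Big\{1,\frac{t^2\lambda(\rho)^2}{d}\Big\},\qquad D_2=E\min\Big\{\kappa,\frac{dt^2}{(\rho\vee r_*)^2}\Big\}.
\end{equation}
Below, $c_K$ and $C_K$ are positive constants that depend on $K$ only. In particular, they do not depend on $n$, $d$, $\alpha$, $t$ or the choice of $g$ in $\mathcal G_K$.

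\begin{thm}\label{upper}
Let $g\in\mathcal G_K$. If $n\ge C_KN$, the test based on $T_n$ has power at least $1-\alpha$ at every $\bmu$ with $\|\Sigma^{-1/2}(\bmu-\bmu_0)\|=t$.
\end{thm}

The next theorem shows that this sample size cannot be improved, even by a test designed for the true $g$ and $t$.

\begin{thm}\label{lower}
Let $g\in\mathcal G_K$ and $t>0$. Suppose that a test based on $n$ observations has level $\alpha$ under $H_0$ for every generator. Suppose also that, under the generator $g$, it has power at least $1-\alpha$ at every $\bmu$ with $\|\Sigma^{-1/2}(\bmu-\bmu_0)\|=t$. Then
$$n+L\ge c_KN .$$
If $d\le100L$, it is enough that the test has level $\alpha$ under the generator $g$.
\end{thm}

\begin{rmrk}
If any test as in Theorem \ref{lower} succeeds with $n^*$ observations, then $T_n$ succeeds with $C_K(n^*+L)$ observations. The term $L$ matters only for very distant alternatives. It cannot be deleted from Theorem \ref{lower}, since $N\ge L/2$ always, whereas the angle between two observations gives a successful test when $t$ is large enough.
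\end{rmrk}

Let $H^2=\int(\sqrt{dP_{\bmu}}-\sqrt{dP_{\bmu_0}})^2$, where $P_{\bmu}$ is the law of one observation with generator $g$ and location $\bmu$.

\begin{crlre}\label{hell}
Let $g\in\mathcal G_K$. The test based on $T_n$ has power at least $1-\alpha$ whenever
$$n\ge C_K\,\frac{\sqrt{d\log(1/\alpha)}+\log(1/\alpha)}{H^2}.$$
If $H\le1$, every test of $P_{\bmu_0}$ against $P_{\bmu}$ with both error probabilities at most $\alpha$ needs $n>\log(1/\alpha)/(8H^2)$.
\end{crlre}

The second statement is Le Cam's two-point bound. Together, the two statements show that in bounded dimension $T_n$ is within a constant factor of the Neyman--Pearson test that knows both $g$ and $\bmu$.

\subsection{Special Cases: Heavy Tails and Bounded Support}

Here $\asymp$ denotes equality up to absolute constant factors. The calculations are given in Property 2 of Appendix B.

For the standard Gaussian law and the standard Student laws with $\nu\geq1$ degrees of freedom, we have $N\asymp L+k/t^2$. Thus the Gaussian order is attained for Cauchy data in every dimension.

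For the uniform law, $g(x)=I(x\le1)$, and $t\le d^{-1/2}$, we have
$$N\asymp\frac{k}{t\sqrt d}.$$
For fixed $\alpha$ this is of order $1/t$, whatever the dimension. The local power formula of Feng (2015) for the inverse norm test corresponds here to a sample size of order $1/(\sqrt d\,t^2)$, which is larger by the unbounded factor $1/(t\sqrt d)$.

This example also shows why Theorem \ref{lower} restricts the competing tests when $d$ is large. If the uniform generator is known, one can reject when $R_{(n)}>1$, and a sample size of order $L/(t\sqrt d)$ suffices. The factor $\kappa$ is then the cost of keeping the level for all generators.

\section{Concluding Remarks}

\noindent{\bf If $\Sigma$ is unknown:} Our results require $\Sigma$ to be specified up to a scalar. We do not know the optimal sample size when its shape must be estimated.

\medskip\noindent{\bf Constants:} The test contains no unspecified tuning constant, but the constants in the proofs are large and have not been optimized. We make no claim of exact asymptotic efficiency at a regular generator.

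\medskip\noindent{\bf Other generators:} Outside the classes $\mathcal G_K$, we claim only exact size and consistency. For univariate estimation, Compton and Valiant (2025) showed that unimodality alone does not permit adaptation to the Hellinger rate.

\medskip\noindent{\bf Main contribution of this article:} Formula (\ref{N}) describes the difficulty of elliptical location testing at each generator in $\mathcal G_K$, in each dimension and at each error probability. A single exact test attains it.

\section{Appendix A: Proofs}

The letters $c$ and $C$ denote positive absolute constants. Their values, and those of $c_K$ and $C_K$, may change from line to line. A generic standardized observation is $Z=X+te$, where $e$ is a unit vector. We write
$$R=\|Z\|,\quad U=Z/R,\quad V=\ip Ue,\quad X_1=\ip Xe,\quad Z_1=\ip Ze,\quad\tau=t/\sqrt d .$$
The distribution function of $R$ is $G$, and $\bar G=1-G$.

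Let $V_0$ be one coordinate of a uniform unit vector in $\mathbb R^d$. Its law $\sigma$ has density $\vartheta_d(1-v^2)^{(d-3)/2}$, where $\vartheta_d$ increases with $d$ and $\vartheta_d\asymp\sqrt d$. We have $EV_0^2=1/d$, and the even moments of $\sqrt dV_0$ are at most those of $N(0,1)$. These facts and the Paley--Zygmund inequality give
\begin{equation}\label{sphere}
Ee^{xV_0}\le e^{x^2/(2d)},\qquad Ee^{dV_0^2/4}\le\sqrt2,\qquad P\Big(|V_0|\ge\frac1{2\sqrt d}\Big)\ge\frac3{16}.
\end{equation}
We also use Chernoff's bounds for a sum of independent variables with values in $[0,\eta]$. If its mean is at least $m$, it falls below $m/2$ with probability at most $e^{-m/(8\eta)}$. If its mean is at most $m$, it exceeds $2m$ with probability at most $e^{-m/(3\eta)}$.

\begin{lmma}\label{chaos}
Let $U_1,\ldots,U_n$ be independent uniform unit vectors in $\mathbb R^m$, $m\ge1$. Let $\sum w_i^2\le1$ and $W=\sum_{i\ne j}w_iw_j\ip{U_i}{U_j}$. For $x>0$, each of $W$ and $-W$ exceeds $C(\sqrt{x/m}+x/m)$ with probability at most $e^{-x}$.
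\end{lmma}

\pf{Lemma \ref{chaos}} Realize $U_i$ as the direction of a standard Gaussian vector $\xi_i$, and put $\tilde W=\sum_{i\ne j}w_iw_j\ip{\xi_i}{\xi_j}$. Then $E(\tilde W\mid U_1,\ldots,U_n)=(E\|\xi_1\|)^2W$, and $(E\|\xi_1\|)^2\ge m/2$. The eigenvalues of the quadratic form $\tilde W$ lie in $[-1,1]$, sum to zero, and have sum of squares at most $m$. Hence $\log Ee^{s\tilde W}\le2ms^2$ for $|s|\le1/4$. By Jensen's inequality, $\log Ee^{sW}\le8s^2/m$ for $|s|\le m/8$. The exponential Markov inequality finishes the proof.\epf

\pf{Theorem \ref{size}} Under $H_0$, the $U_i$ are independent, uniform and independent of the $R_i$. Given the $R_i$, each $Q(w)$ has a law without atoms. This follows by induction on $n$, because the inner product of $U_n$ with a nonzero vector has no atoms. So the conditional size is exactly $\alpha$.

Apply Lemma \ref{chaos} with $x=L+l+2\le3lL$ to the statistics with index $l$, giving $Q(1)$ the index $1$. Since $3\sum_{l\geq1}e^{-L-l-2}<\alpha$, we obtain
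\begin{equation}\label{crit}
c_\alpha\le C_0k/d
\end{equation}
for an absolute constant $C_0$.

Now $V=(X_1+t)/\{(X_1+t)^2+\rho^2-X_1^2\}^{1/2}$ is almost surely strictly increasing in $t$, because $d\ge2$. Its mean is zero at $t=0$, so $EV>0$ under $H_1$. Therefore $Q(1)/n\to\|EU\|^2>0$ almost surely, and (\ref{crit}) gives consistency.\epf

\pf{Proposition \ref{single}} The null and alternative densities of $Z$ agree on the ball $\{\|z\|<1-t\}$, which has probability $(1-t)^d>\gamma$. Couple the two samples so that their observations in this ball coincide. With probability tending to one, the ball contains at least $\lfloor n\gamma\rfloor$ observations, and then the two values of $\dot{\bmu}_{\gamma,n}$ are equal.\epf

We next record the consequences of (\ref{class}). Define
$$D=E\min\{1,\tau^2\Lambda(\rho)^2\},\qquad\mbox{so that}\qquad D_1\le D\le2(D_1+D_2).$$

\begin{lmma}\label{reg}
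Let $g\in\mathcal G_K$.

(i) If $d=2$, then $\lambda(r)\le C_Kr/r_*^2$ for $r\le r_*$.

(ii) The function $1/\Lambda$ is $C_K$-Lipschitz on $(0,r_\infty)$, and it is $K$-Lipschitz if $d\ge3$. It tends to zero at $r_\infty$ if $r_\infty<\infty$.

(iii) $H^2\le C_KD$.
\end{lmma}

\pf{Lemma \ref{reg}} (i) Integrating (\ref{class}) gives $\log\{f(r)/f(r_*)\}\le K(\log4+2)$. Also $\pi r_*^2f(r_*)\le3/4$, since $f$ is nonincreasing. Now use $\lambda(r)\le8\pi rf(r)$.

(ii) Since $p(r)$ is proportional to $r^{d-1}f(r)$, almost everywhere
\begin{equation}\label{hazard}
\lambda'=\lambda\{f'/f+\lambda+(d-1)/r\}.
\end{equation}
For $r>r_*$, the expression in braces lies in $[-K\Lambda,\Lambda]$, so $|\Lambda'|\le K\lambda\Lambda+d/r^2\le K\Lambda^2$. For $r<r_*$, part (i) gives $|\Lambda'|\le K\lambda\Lambda+\lambda/r\le C_K\Lambda^2$. This proves the Lipschitz bounds. If $r_\infty<\infty$, then $\lambda$ is unbounded near $r_\infty$, because $\int_0^r\lambda=-\log\bar F(r)\to\infty$. So the limit of $1/\Lambda$ there is zero.

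(iii) Put $\psi=\min\{1,1/(\tau\Lambda)\}\sqrt f$ on $(0,r_\infty)$, and $\psi=0$ elsewhere. By (ii) and (\ref{class}), $\psi$ is locally absolutely continuous on $(0,\infty)$ and
$$|\psi'|\le C_K\min(\Lambda,1/\tau)\sqrt f .$$
Regard $\psi$ and $\sqrt f$ as radial functions in $L^2(\mathbb R^d)$. Then $\|\sqrt f-\psi\|_2^2\le P\{\tau\Lambda(\rho)>1\}\le D$. Integration along the lines parallel to $e$ that miss the origin, followed by spherical symmetry, gives
$$\|\psi(\cdot-te)-\psi\|_2\le t\|\ip{\nabla\psi}{e}\|_2=\tau\|\nabla\psi\|_2\le C_K\sqrt D .$$
The triangle inequality proves (iii).\epf

In Lemmas \ref{marks}--\ref{early}, we assume only that $f$ is nonincreasing. Given $R=r$, the variable $V$ has $\sigma$-density
\begin{equation}\label{h}
h_r(v)=\frac{f(\sqrt{r^2+t^2-2rtv})}{\bar f(r)},\qquad\bar f(r)=\int f(\sqrt{r^2+t^2-2rtv})\,\sigma(dv),
\end{equation}
which is nondecreasing in $v$. Moreover, $U=Ve+\sqrt{1-V^2}\,U'$, where $U'$ is uniform on the unit sphere of $e^\perp$ and independent of $(R,V)$.

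For the analysis only, give each observation independently a mark $M\in\{0,1\}$, with
$$P(M=1\mid Z)=\{1-h_R(-V)/h_R(V)\}_+ .$$
The next lemma shows that the marked observations carry the signal, and that there are many of them beyond any narrow shell of substantial probability.

\begin{lmma}\label{marks}
(i) Given $R$ and $M=0$, the variable $V$ is symmetric and $|V|$ is stochastically smaller than $|V_0|$. Given $R$ and $M=1$, the variable $V$ is positive and stochastically larger than $|V_0|$.

(ii) For $0\le r<r'<\infty$,
$$P(M=1,R>r)\ge\frac1{32}\,P(r<R\le r')\min\Big(1,\frac{\tau}{r'-r}\Big).$$
\end{lmma}

\pf{Lemma \ref{marks}} The two conditional $\sigma$-densities in (i) are proportional to $h_R(-|v|)$ and $\{h_R(v)-h_R(-v)\}I(v>0)$. The first is nonincreasing in $|v|$, and the second is nondecreasing in $v$. This proves (i).

By (i),
$$P(M=1,R>r)=P(R>r,Z_1>0)-P(R>r,Z_1<0).$$
The reflection $z_1\mapsto2t-z_1$ preserves the law of $Z$. It sends a point with $z_1<0$ to a point with $z_1'>2t$, and it increases the squared norm by $4tz_1'-4t^2>2tz_1'$. Hence $P(R>r,Z_1<0)\le P(Z_1>0,\,R^2>r^2+2tZ_1)$. Since $R^2-r^2\le2R(R-r)$, it follows that
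$$P(M=1,R>r)\ge P(r^2<R^2\le r^2+2tZ_1)\ge P(0<R-r\le tV).$$
Given $R$, the variable $V$ is stochastically larger than $V_0$. So (\ref{sphere}) yields
$$P(M=1,R>r)\ge\tfrac3{32}P(r<R\le r+\tau/2).$$
Cover $(r,r']$ by $\lceil2(r'-r)/\tau\rceil\le3\max\{1,(r'-r)/\tau\}$ consecutive intervals of length $\tau/2$. Applying the last bound at the left endpoint of the most probable interval proves (ii).\epf

For a positive weight function $w$, define
$$S(w)=\sum_{i}w(R_i)V_iM_i-\max_iw(R_i)V_iM_i .$$
Note that a sum of nonnegative terms minus its largest term is nondecreasing in each term.

\begin{lmma}\label{reduce}
There is an absolute constant $C_1$ such that, for any positive $w$ determined by $R_1,\ldots,R_n$, with probability at least $1-\alpha/2$,
$$Q(w)\ge\frac{S(w)^2}{2\|w\|_n^2}-C_1\frac kd .$$
\end{lmma}

\pf{Lemma \ref{reduce}} Normalize $w_i=w(R_i)$ so that $\sum w_i^2=1$, and write $S=S(w)$. We have $Q(w)=\sum_{i\ne j}w_iw_jV_iV_j+Q^\perp$, where $Q^\perp$ is the contribution of the components orthogonal to $e$. Condition on all the $(R_i,V_i)$, and apply Lemma \ref{chaos} in dimension $d-1$ with weights $w_i\sqrt{1-V_i^2}$. This gives $Q^\perp\ge-Ck/d$ with probability at least $1-\alpha/6$.

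Put $\zeta_i=w_iV_iM_i$, $W=\sum w_iV_i(1-M_i)$ and $W'=\sum w_i^2V_i^2(1-M_i)$. Given all the $(R_i,M_i)$, Lemma \ref{marks}(i) and (\ref{sphere}) give $Ee^{xW}\le e^{x^2/(2d)}$. By convexity, they also give $Ee^{dW'/4}\le\sqrt2$. So $|W|\le C\sqrt{L/d}$ and $W'\le CL/d$ with probability at least $1-\alpha/3$.

Finally, $(\sum\zeta_i)^2-\sum\zeta_i^2\ge S^2$ and $\sum\zeta_i\le S+1$. Therefore
$$\sum_{i\ne j}w_iw_jV_iV_j\ge S^2-2|W|(S+1)-W'\ge S^2/2-2W^2-2|W|-W' .$$
The result follows since $k/d=\sqrt{L/d}+L/d$.\epf

The weights depend on a few order statistics, and we handle this by conditioning. Fix ranks $0=i_0<i_1<\cdots<i_m<i_{m+1}=n+1$, where $m\geq1$ and $s_j=i_{j+1}-i_j\ge3$. Let $\mathcal F$ be generated by $R_{(i_1)},\ldots,R_{(i_m)}$. Let $\mathcal E\in\mathcal F$ be the event that
\begin{equation}\label{E}
\frac{3s_j}{4n}\le G(R_{(i_{j+1})})-G(R_{(i_j)})\le\frac{5s_j}{4n},\qquad j=0,\ldots,m .
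\end{equation}
The symbols $E^*$ and $P^*$ refer to a fresh marked observation, with $\mathcal F$ held fixed.

\begin{lmma}\label{order}
We have $P(\mathcal E^c)\le2\sum_je^{-s_j/40}$. Let $\zeta\ge0$ be a function of a marked observation, possibly depending on $\mathcal F$, with sample values $\zeta_i$. On $\mathcal E$, if $E^*\zeta\ge\nu>0$ and $n\nu^2\ge8xE^*\zeta^2$ for some $x\ge4$, then
$$P\Big(\sum_i\zeta_i-\max_i\zeta_i\ge\frac{n\nu}{16}\ \Big|\ \mathcal F\Big)\ge1-e^{-x/8}.$$
\end{lmma}

\pf{Lemma \ref{order}} The difference in (\ref{E}) is distributed as the $s_j$-th order statistic of $n$ uniform variables. Binomial tail bounds give the first statement.

Given $\mathcal F$, the $j$-th gap contains $s_j-1$ marked observations. Up to relabelling, all these observations are independent, each with the original law conditioned on its gap. On $\mathcal E$, the number $s_j-1$ lies between $n/2$ and $2n$ times the probability of the gap. Hence, for every nonnegative $\zeta$, the sum over these interior observations satisfies
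\begin{equation}\label{mix}
\frac n2E^*\zeta\le\sum_{\rm interior}E(\zeta_i\mid\mathcal F)\le2nE^*\zeta .
\end{equation}
Put $\eta=n\nu/(4x)$. Since $\min(\zeta,\eta)\ge\zeta-\zeta^2/(4\eta)$, applying (\ref{mix}) to $\zeta$ and $\zeta^2$ shows that the interior sum of $\min(\zeta_i,\eta)$ has conditional mean at least $n\nu/4$. By Chernoff's bound, this sum is at least $n\nu/8$ with conditional probability at least $1-e^{-x/8}$. Removing its largest term costs at most $\eta\le n\nu/16$.\epf

In the next two lemmas, $B=2^l$ is at least a sufficiently large absolute constant. If $Bk\le n$, put
$$J=\max\{j:n_j\ge Bk\},\qquad A^2=\sum_{j=0}^J\frac{n_j}{\Delta_j^2},$$
and let $\mathcal E_a$ be the event (\ref{E}) for the ranks $n-n_1,\ldots,n-n_{J+1}$. Since $n_{j+1}=\lfloor n_j/2\rfloor$, we have $P(\mathcal E_a^c)\le Ce^{-cBk}$. On $\mathcal E_a$,
\begin{equation}\label{dyadic}
G(r_{j+1})-G(r_j)\ge\frac{3n_j}{8n}\quad(j\le J),\qquad\frac34\,2^{-j}\le\bar G(r_j)\le2^{1-j}\quad(j\le J+1).
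\end{equation}

\begin{lmma}\label{late}
Suppose that $Bk\le n$, and that $\tau^2A^2\ge Bk$ on $\mathcal E_a$. Then $S(a_l)^2\ge cB(k/d)\|a_l\|_n^2$ with probability at least $1-Ce^{-cBL}$.
\end{lmma}

\pf{Lemma \ref{late}} Work on $\mathcal E_a$, and put $\tau_0=\sqrt{Bk}/A$. Then $\tau_0\le\tau$, and $\Delta_j\ge\sqrt{n_j}/A\ge\tau_0$ for $j\le J$. Since $n_{i\vee j}\le2^{-|i-j|/2}\sqrt{n_in_j}$,
$$\|a_l\|_n^2=\sum_{i,j\le J}\frac{n_{i\vee j}}{\Delta_i\Delta_j}\le CA^2,\qquad\sup_ra_l(r)\le A\sum_{j\le J}n_j^{-1/2}\le\frac C{\tau_0}.$$
Lemma \ref{marks}(ii) and (\ref{dyadic}) give $nP^*(M=1,R>r_j)\ge cn_j\tau_0/\Delta_j$. Take
$$\zeta=\frac{a_l(R)}{2\sqrt d}\,I\Big(M=1,\ V\ge\frac1{2\sqrt d}\Big)\le a_l(R)VM,\qquad\nu=E^*\zeta .$$
By Lemma \ref{marks}(i) and (\ref{sphere}), $n\nu\ge c\tau_0A^2/\sqrt d=cA\sqrt{Bk/d}$. Also,
$$\frac{n\nu^2}{E^*\zeta^2}\ge\frac{n\nu}{\sup\zeta}\ge c\tau_0^2A^2=cBk\ge cBL .$$
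Lemma \ref{order} now gives $S(a_l)\ge cA\sqrt{Bk/d}$ with the stated probability.\epf

\begin{lmma}\label{early}
Suppose that $d\ge3$ and $nD_2\ge32Bk$. Then $2q_l\le n$, and $S(b_l)^2\ge cB(k/d)\|b_l\|_n^2$ with probability at least $1-Ce^{-cBL}$.
\end{lmma}

\pf{Lemma \ref{early}} Since $D_2\le\kappa$, we have $n\ge32BL\ge2q_l$. Work on the event (\ref{E}) for the single rank $q_l$. Put
$$s=R_{(q_l)},\qquad\phi(r)=(r\vee s)^{-2},\qquad\Phi=nE^*\phi(R).$$
Since $R\le\rho+t$ and $\kappa\le2d$, considering $\rho\ge t$ and $\rho<t$ separately shows that $\min(\kappa,dt^2/R^2)\ge\frac18\min(\kappa,dt^2/\rho^2)$. Also $\frac34BL\le nG(s)\le3BL$. Consequently,
\begin{equation}\label{Phi}
dt^2\Phi\ge\frac{nD_2}8-\kappa nG(s)\ge Bk,\qquad s^2\Phi\ge nG(s)\ge\frac34BL .
\end{equation}

Take $\zeta=b_l(R)VM$. By Lemma \ref{marks}(i), $E^*\zeta=\ip{\Psi(te)}{e}$, where
$$\Psi(y)=E^*\{(X+y)\phi(\|X+y\|)\}.$$
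The field $z\mapsto z\phi(\|z\|)$ is bounded and Lipschitz. Its divergence is $d/s^2$ for $\|z\|<s$ and $(d-2)/\|z\|^2$ for $\|z\|>s$. This is a nonincreasing function of $\|z\|$, and it is at least $(d-2)\phi(\|z\|)$.

By Anderson (1955), the probability that $X+y$ lies in a given centred ball is nonincreasing in $\|y\|$. Hence ${\rm div}\,\Psi(y)\ge(d-2)\Phi/n$ for $\|y\|\le t$. The field $\Psi$ is continuously differentiable and equivariant under orthogonal maps. The divergence theorem on the ball of radius $t$ therefore gives
$$E^*\zeta\ge\frac td\cdot\frac{(d-2)\Phi}{n}\ge\frac{t\Phi}{3n}=:\nu .$$

Next, we claim that
$$E^*\zeta^2\le E^*\{Z_1^2\phi(R)^2\}\le C\Big(\frac1d+\frac{t^2}{s^2}\Big)\frac\Phi n .$$
If $t>s$, this follows from $Z_1^2\phi(R)\le1$. If $t\le s$, then $\phi(R)$ and $\phi(\rho)$ are within a factor $4$ of each other. The claim then follows from $Z_1^2\le2X_1^2+2t^2$ and $E(X_1^2\mid\rho)=\rho^2/d$.

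By (\ref{Phi}), $n\nu^2/E^*\zeta^2\ge c\min(dt^2\Phi,s^2\Phi)\ge cBL$. So Lemma \ref{order} gives $S(b_l)\ge t\Phi/48$, except with conditional probability $e^{-cBL}$.

Finally, $\|b_l\|_n^2\le\sum_i\phi(R_i)$. The terms lie in $[0,s^{-2}]$, and by (\ref{mix}) the conditional mean of the sum is at most $2\Phi+s^{-2}\le3\Phi$. Thus $\|b_l\|_n^2\le6\Phi$, except with conditional probability $e^{-s^2\Phi}$. On the remaining event, $S(b_l)^2/\|b_l\|_n^2\ge ct^2\Phi\ge cBk/d$.\epf

\pf{Theorem \ref{upper}} With $c$ and $C$ as in Lemmas \ref{late} and \ref{early}, fix an absolute integer $l$ so large that $B=2^l$ satisfies
$$cB/2-C_1>C_0l\qquad\mbox{and}\qquad Ce^{-cBL}\le e^{-L}/2\ \mbox{ for all }L\ge2 .$$
By Lemma \ref{reduce} and (\ref{crit}), the power is at least $1-\alpha$ whenever the hypotheses of Lemma \ref{late} or those of Lemma \ref{early} hold. We show that one of these two sets of hypotheses holds if $n(D_1+D_2)/k$ exceeds a large constant depending on $K$. Let $\epsilon\in(0,1]$ be a constant depending on $K$, to be fixed in Case 2.

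\smallskip\noindent{\it Case 1: $D_2\ge\epsilon D$.} Here $D_1+D_2\le(1+1/\epsilon)D_2$, so we may assume that $nD_2\ge32Bk$. If $d\ge3$, Lemma \ref{early} applies.

If $d=2$, then $\kappa\le2$ and $D_2\le2\min(1,t^2/r_*^2)$. In particular, $n\ge16Bk$. On $\mathcal E_a$, we have $G(r_1)<3/4\le G(r_*+t)$, so $\Delta_0\le r_*+t$. Therefore
$$\tau^2A^2\ge\frac{nt^2}{2(r_*+t)^2}\ge\frac{nD_2}{16}\ge Bk,$$
and Lemma \ref{late} applies.

\smallskip\noindent{\it Case 2: $D_2<\epsilon D$.} Here $D_1+D_2\le2D$, so we may assume that $nD/k$ is as large as we wish. In particular, $n\ge nD\ge2Bk$. By Lemma \ref{reg}, $H\le K_1\sqrt D$ with $K_1$ depending on $K$ only. Put $\beta=(1+2K_1)^2$ and
$$\mathcal A=\{r\in(0,r_\infty):\ \lambda(r)\ge50\beta d/r,\ \ \bar F(r)\ge D/4\}.$$
Where the first condition fails, $\Lambda(r)\le C_Kd/(r\vee r_*)$; for $r<r_*$ this uses Lemma \ref{reg}(i). These values of $\rho$ contribute at most $C_KD_2$ to $D$, and we fix $\epsilon$ so that this is at most $D/4$. The second condition fails with probability $D/4$. Hence
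\begin{equation}\label{half}
E\{\tau^2\Lambda(\rho)^2I(\rho\in\mathcal A)\}\ge D/2 .
\end{equation}

We now show that, on $\mathcal E_a$, every $r\in\mathcal A$ produces a short gap. Put $u=\bar F(r)$ and $x=50\beta/\lambda(r)\le r/d$. Since $f$ is nonincreasing,
$$\bar F(r-x)\ge p(r)\int_0^x(1-y/r)^{d-1}dy\ge p(r)x/2=25\beta u .$$
We have $|\sqrt{\bar G}-\sqrt{\bar F}|\le H\le2K_1\sqrt u$ everywhere. Thus $\bar G(r)\le\beta u$ and $\bar G(r-x)\ge16\beta u$.

Assign to $r$ the integer $j$ with $4\beta u\le2^{-j}<8\beta u$. Then $j\ge0$ because $16\beta u\le1$, and $j\le J$ because $n2^{-j}\ge nD\ge2Bk$. By (\ref{dyadic}),
$$\bar G(r_j)<16\beta u\le\bar G(r-x),\qquad\bar G(r_{j+1})>\beta u\ge\bar G(r).$$
So $r-x<r_j<r_{j+1}<r$. This gives $\Lambda(r)\le2\lambda(r)\le100\beta/\Delta_j$.

The values of $\rho$ assigned to $j$ satisfy $\bar F(\rho)\le2^{-j}$, so their probability is at most $2^{-j}\le2n_j/n$. Summing over $j$ in (\ref{half}) yields
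$$nD/2\le2(100\beta)^2\tau^2A^2\quad\mbox{on }\mathcal E_a .$$
Hence Lemma \ref{late} applies when $nD/k$ is large enough.\epf

\pf{Corollary \ref{hell}} Lemma \ref{reg}(iii) gives $N\le C_Kk/H^2$, which proves the first statement. For $H\le1$, the sum of the two error probabilities of any test is at least $\frac12(1-H^2/2)^{2n}\ge\frac12e^{-2nH^2}$. If $nH^2\le L/8$, this is at least $\alpha^{1/4}/2>2\alpha$.\epf

\pf{Theorem \ref{lower}} Suppose that
\begin{equation}\label{contra}
(n+L)(D_1+D_2)\le c_Kk
\end{equation}
with $c_K$ sufficiently small. If $d\le100L$, then $k\le11L$, and Lemma \ref{reg}(iii) gives $(n+L)H^2\le L/8$. This contradicts the two-point bound in Corollary \ref{hell}.

Assume from now on that $d>100L$. Then $r_*=0$ and $k\le2\sqrt{dL}\le d/5$. We use the second moment method with a uniform direction $e$ (see Ingster and Suslina (2003)). Observations with a large likelihood ratio are treated separately. Compton and Schramm (2026) use a similar separation in their regression lower bound.

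Let $\bar P$ be the average over $e$ of the law of $Z$. It has the density $\bar f(\|z\|)$ defined in (\ref{h}), so it satisfies $H_0$. By convexity, its Hellinger distance from the law of $X$ is at most $H$. Its distance from the law of $Z$ is therefore at most $2H$, that is,
\begin{equation}\label{hbar}
E\int(\sqrt{h_R}-1)^2d\sigma\le4H^2 .
\end{equation}
Attach to an observation the label $\omega=(R,\iota)$, where $\iota=0$ if $h_R(V)\le6$, and $\iota=1+\lfloor dV^2\rfloor$ otherwise. Let $h_\omega$ be the $\sigma$-density of $V$ given $\omega$. Neither $h_\omega$ nor the law of $\omega$ depends on $e$. Define
$$\Gamma(\omega)=\int(h_\omega-1)^2d\sigma\ \mbox{ if }\iota=0,\qquad\Gamma(\omega)=\iota\ \mbox{ if }\iota\ge1 .$$

\smallskip\noindent{\it Step 1: $E\min(\kappa,\Gamma)\le C_K(D_1+D_2)$.} The variable $\xi=\sqrt d|X_1|/\rho$ is independent of $\rho$, and $E\xi^4\le3$. Suppose that $\tau\Lambda(\rho)(1+\xi)\le1/(2K)$. Then
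$$\sqrt{R^2+t^2}\le\rho+\tau\xi+t^2/\rho\le\rho+\tau\xi+\tau^2\Lambda(\rho)\le\rho+\frac1{2K\Lambda(\rho)} .$$
By Lemma \ref{reg}(ii), the interval from $\rho$ to the right-hand side lies in $(0,r_\infty)$, and $\Lambda\le2\Lambda(\rho)$ on it. By (\ref{class}), $\log f$ decreases by at most $1$ there. Since $\bar f(R)\ge\frac12f(\sqrt{R^2+t^2})$, we obtain $h_R(V)=f(\rho)/\bar f(R)\le2\exp(1)<6$. Consequently,
$$I(\iota\ge1)\le4K^2(1+\xi)^2\min\{1,\tau^2\Lambda(\rho)^2\}.$$
Also $\|U-X/\rho\|\le2t/\rho$, so $dV^2\le2\xi^2+8dt^2/\rho^2$. It follows that
\begin{equation}\label{iota}
P(\iota\ge1)\le E\min(\kappa,\iota)\le E\{(1+2\xi^2)I(\iota\ge1)\}+8D_2\le C_K(D_1+D_2).
\end{equation}

Next, let $\delta(r)=P(\iota\ge1\mid R=r)$. When $\delta(r)<1$,
$$\{1-\delta(r)\}\Gamma(r,0)=\frac{{\rm Var}_\sigma\{h_rI(h_r\le6)\}}{1-\delta(r)}.$$
If $\delta(r)>1/2$, this is at most $6\le12\delta(r)$. Otherwise, it is at most
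$$2\int\{h_rI(h_r\le6)-1\}^2d\sigma\le24\int(\sqrt{h_r}-1)^2d\sigma+\delta(r).$$
Averaging over $R$, and using (\ref{hbar}), (\ref{iota}) and Lemma \ref{reg}(iii), completes Step 1.

\smallskip\noindent{\it Step 2: the correlation of two alternatives.} For unit vectors $e,e'$ with $s=\ip e{e'}\in(-1,1)$, and a uniform unit vector $U_0$, put
$$\mathcal K_\omega(s)=E\{h_\omega(\ip{U_0}e)\,h_\omega(\ip{U_0}{e'})\}.$$
We claim that, whenever $\Gamma=\Gamma(\omega)\le d/4$,
\begin{equation}\label{kernel}
\mathcal K_\omega(s)\le(1-s^2)^{-\Gamma/2}\exp\{2\Gamma(|s|+1/d)\}.
\end{equation}

Suppose first that $\iota=0$. The Funk--Hecke formula gives $\mathcal K_\omega(s)=1+\sum_{m\ge1}\gamma_mP_m(s)$, where $\gamma_m\ge0$, $\sum_m\gamma_m=\Gamma$, and $P_m$ is the Gegenbauer polynomial for the sphere of $\mathbb R^d$, normalized by $P_m(1)=1$. Laplace's formula states that $P_m(s)=E(s+{\rm i}\sqrt{1-s^2}\,V_0')^m$, where $V_0'$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Both formulas can be found in Atkinson and Han (2012). Thus $P_1(s)=s$, and $|P_m(s)|\le s^2+1/(d-1)$ for $m\ge2$. So $\mathcal K_\omega(s)\le1+\Gamma(|s|+2/d)$, which implies (\ref{kernel}).

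Suppose now that $\iota\ge1$. The joint density of $(\ip{U_0}e,\ip{U_0}{e'})$ with respect to $\sigma\otimes\sigma$ is
$$\frac{\vartheta_{d-1}}{\vartheta_d\sqrt{1-s^2}}\Big(1-\frac{v^2+v'^2-2svv'}{1-s^2}\Big)_+^{(d-4)/2}\{(1-v^2)(1-v'^2)\}^{-(d-3)/2}.$$
On the support of $h_\omega\otimes h_\omega$, we have $x:=v^2+v'^2\le2\Gamma/d\le1/2$. The fraction inside the large parentheses is at least $(1-|s|)x$, and $(1-v^2)(1-v'^2)\ge1-x$. So the density is at most
$$(1-s^2)^{-1/2}(1+2|s|x)^{(d-4)/2}(1-x)^{-1/2}\le(1-s^2)^{-1/2}\exp(dx|s|+x).$$
Integrating against the probability density $h_\omega\otimes h_\omega$, and using $\Gamma\ge1$, proves (\ref{kernel}).

\smallskip\noindent{\it Step 3: the testing bound.} Draw independent labels $\omega_1,\ldots,\omega_n$ from the law of $\omega$. Under $\mathbb P_0$, draw the $U_i$ independently and uniformly. Under $\mathbb P_1$, draw $e$ uniformly, and then draw the $U_i$ independently with densities $h_{\omega_i}(\ip{\cdot}{e})$. The vectors $R_iU_i$ form a sample from $\bar P$ under $\mathbb P_0$. Under $\mathbb P_1$, they follow a mixture of the alternatives at distance $t$. The likelihood ratio $\mathcal L=d\mathbb P_1/d\mathbb P_0$ satisfies
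$$\mathbb E_0(\mathcal L^2\mid\omega_1,\ldots,\omega_n)=\int\prod_{i=1}^n\mathcal K_{\omega_i}(s)\,\sigma(ds).$$

Let $\epsilon>0$ be a small absolute constant. By Step 1 and (\ref{contra}), we may assume that $(n+L)E\min(\kappa,\Gamma)\le\epsilon^2k$. Then $P(\Gamma>\kappa)\le\epsilon^2L/(n+L)\le1/2$. So the event $\max_i\Gamma(\omega_i)\le\kappa$ has probability at least $\exp(-2\epsilon^2L)$. Given this event, $\sum_i\Gamma(\omega_i)$ has mean at most $2\epsilon^2k$. Put $y=\epsilon k$ and $\mathcal B=\{\sum_i\Gamma(\omega_i)\le y\}$. For small $\epsilon$, Markov's inequality gives
$$P(\mathcal B)\ge(1-2\epsilon)\exp(-2\epsilon^2L)\ge\alpha^{1/10}.$$

We have $E(1-V_0^2)^{-d/4}=\vartheta_d/\vartheta_{d/2}\le C$, where $\vartheta_{d/2}$ is defined by the same normalization. Since $y\le d/4$, Jensen's inequality gives $E(1-V_0^2)^{-y}\le\exp(Cy/d)$. On $\mathcal B$, the bounds (\ref{kernel}) and (\ref{sphere}) and the Cauchy--Schwarz inequality now give
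\begin{align*}
\mathbb E_0(\mathcal L^2\mid\omega_1,\ldots,\omega_n)&\le\exp(2y/d)\big\{E(1-V_0^2)^{-y}\,E\exp(4y|V_0|)\big\}^{1/2}\\
&\le\sqrt2\exp(C\epsilon+16\epsilon^2L)\le2\alpha^{-1/10}
\end{align*}
for small $\epsilon$. If $\varphi$ is the test in the statement of the theorem, then
$$\alpha^{1/10}-\alpha\le\mathbb E_1\{\varphi I(\mathcal B)\}\le\big[\mathbb E_0\varphi\ \mathbb E_0\{\mathcal L^2I(\mathcal B)\}\big]^{1/2}\le\sqrt2\,\alpha^{9/20}.$$
This says that $1\le\alpha^{9/10}+\sqrt2\,\alpha^{7/20}$, which is false for $\alpha\le1/10$.\epf

\section{Appendix B: Properties of the Class of Generators}

\noindent{\bf (Property 1) Members of $\mathcal G_K$:} Suppose that $f$ is nonincreasing and $v\mapsto\log f(\exp v)$ is concave. This holds for all log-concave elliptical laws, all Student laws, and $g(x)=\exp(-x^a)$ with any $a>0$. Then $\log\rho$ has a log-concave density and hence a nondecreasing hazard rate. In other words, $r\lambda(r)$ is nondecreasing. By (\ref{hazard}), this is equivalent to
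$$-f'(r)/f(r)\le\lambda(r)+d/r\quad\mbox{almost everywhere}.$$
So all these generators belong to $\mathcal G_1$ when $d\ge3$.

When $d=2$, it remains to consider $r<r_*$. For a log-concave law, $-f'/f$ is nondecreasing, and $\lambda(r_*)=8\pi r_*f(r_*)\le6/r_*$. Hence
$$-f'(r)/f(r)\le\lambda(r_*)+2/r_*\le8/r_*\le4\Lambda(r).$$
For the bivariate Student law with $\nu$ degrees of freedom, direct calculation gives $-f'/f=(1+2/\nu)\lambda$. So it belongs to $\mathcal G_3$ when $\nu\ge1$.

\medskip
\noindent{\bf (Property 2) Evaluation of $N$:} Consider first the standard Gaussian law or a standard Student law with $\nu\ge1$. Then $P(\rho^2\le Cd)\ge1/2$. Also $E(d/\rho^2)=d/(d-2)$ if $d\ge3$, and $1\le r_*\le4$ if $d=2$. Hence $D_2\asymp\min(\kappa,t^2)$.

For these laws, $p\lambda$ vanishes at zero and at infinity. Integration by parts gives
$$E\lambda(\rho)^2=\int p^2(1/\bar F)'=-2\int p'\lambda\le2E\{\lambda(\rho)\,|f'/f|(\rho)\}.$$
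The quantity $E(f'/f)^2(\rho)$ equals $d$ in the Gaussian case and $d(\nu+d)/(\nu+d+2)$ in the Student case. By the Cauchy--Schwarz inequality, $E\lambda(\rho)^2\le4d$. Thus $D_1\le\min(1,4t^2)$, and $N\asymp L+k/t^2$.

For the uniform law, put $x=t\sqrt d\le1$. The variable $W=\rho^d$ is uniform on $(0,1)$, and $\tau\lambda(\rho)=xW^{1-1/d}/(1-W)$. Hence $x/2\le D_1\le2x$. Also $D_2\le3x^2$, so $N\asymp k/(t\sqrt d)$. Finally, $P(R>1)=P(|X_1|<t/2)\asymp t\sqrt d$, which gives the sample size stated for the test that rejects when $R_{(n)}>1$.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\it Proc. Amer. Math. Soc.} 6, 170--176.
\item Atkinson, K. and Han, W. (2012). {\it Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer.
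\item Bickel, P. J. (1982). On adaptive estimation. {\it Ann. Statist.} 10, 647--671.
\item Cerioli, A., Farcomeni, A. and Riani, M. (2014). Strong consistency and robustness of the Forward Search estimator of multivariate location and scatter. {\it J. Multivariate Anal.} 126, 167--183.
\item Chakraborty, C. and Dhar, S. S. (2018). A test for multivariate location parameter in elliptical model based on forward search method. arXiv:1804.03942.
\item Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\item Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
\item Diakonikolas, I., Kane, D. M. and Pensia, A. (2022). Gaussian mean testing made simple. arXiv:2210.13706.
\item Feng, L. (2015). Optimal sign test for high dimensional location parameters. arXiv:1506.08467.
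\item Hallin, M. and Paindaveine, D. (2002). Optimal tests for multivariate location based on interdirections and pseudo-Mahalanobis ranks. {\it Ann. Statist.} 30, 1103--1133.
\item Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Johansen, S. and Nielsen, B. (2016). Analysis of the Forward Search using some new results for martingales and empirical processes. {\it Bernoulli} 22, 1131--1183.
\item Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. {\it Ann. Statist.} 3, 267--284.
\item Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
\end{list}

\end{document}
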